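# A Short Proof of Geometric Duality in Multiple Objective Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the geometric duality theorem of Heyde and Löhne for multiple objective linear programs with the componentwise ordering, including the formulas for the inverse map and for the dimensions of corresponding faces. Only Farkas' lemma and the Minkowski–Weyl theorem are quoted. No feasibility or boundedness assumption is made.

## 1 Introduction

Geometric duality is due to Heyde and Löhne [5]. Their theorem matches the weakly minimal proper faces of the upper image $\mathcal P\subseteq\mathbb R^q$ of a multiple objective linear program with the $K$-maximal proper faces of the lower image $\mathcal D\subseteq\mathbb R^q$ of a dual program. The matching reverses inclusions, and the dimensions of matched faces add up to $q-1$. It is the basis of the dual variant of Benson's algorithm [2].

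Several proofs are known. The original one uses two pairs of parametric linear programs and seven lemmas, and it obtains the dimensions from chains of faces. Luc [7] derives the theorem from his parametric duality, which rests on polarity between a polyhedron and the epigraph of its support function (see also [1]). Heyde [4] passes to the epigraphs of a convex function and its conjugate, and treats the dimensions by second-order subdifferentials. Löhne [6] transfers the faces of $\mathcal P$ and $\mathcal D$ to two polar cones, removes the lineality spaces and takes bounded bases. He then quotes the duality theorem for polytopes and traces minimality and maximality through these transformations. The articles [4, 6] also cover more general ordering cones, which we do not consider.

Our proof starts from a single finite set $V\subseteq\mathbb R^q$ that lists both the inequalities of $\mathcal P$ and the generating points of $\mathcal D$. The members of $V$ that are active at a point of $\mathcal P$ cut out a face of $\mathcal P$ when read as equations, and their convex hull is the corresponding face of $\mathcal D$. If these equations have rank $r$, the two faces have dimensions $q-r$ and $r-1$. We need no scalarized problems, no chains of faces and no transfer of faces to other sets, and no duality theorem for the faces of polytopes or cones is assumed.

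The ingredients are classical. Matching faces through active inequalities is the textbook approach to polar polytopes [9, Section 2.3], and Lemma 1 below is standard [8, Chapter 8]. Farkas' lemma also links the primal and the dual problem in [6]. Hamel, Löhne and Rudloff [3] use the fact that generators of $\mathcal D$ give inequalities for $\mathcal P$, as a consequence of the duality theory. Our contribution is to establish this fact first, directly from the data, and to read the whole theorem off it.

## 2 Preliminaries

We write $e^1,\dots,e^q$ for the unit vectors of $\mathbb R^q$ and put $k:=(1,\dots,1)^T$, $C:=\mathbb R^q_+$ and $K:=\mathbb R_+e^q$. The convex and affine hulls are denoted by $\operatorname{co}$ and $\operatorname{aff}$.

A point $y$ of a set $\mathcal A\subseteq\mathbb R^q$ is *weakly $C$-minimal* if $y-\operatorname{int}C$ does not meet $\mathcal A$. It is *$K$-maximal* if $y+te^q\notin\mathcal A$ for all $t>0$. A subset of $\mathcal A$ has one of these properties if all its points do.

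A *face* of a convex set $\mathcal A$ is a convex subset $\mathcal F$ that contains both endpoints of every segment in $\mathcal A$ whose relative interior meets $\mathcal F$. It is *proper* if it is neither empty nor all of $\mathcal A$. If an affine function is nonnegative on $\mathcal A$, its zero set in $\mathcal A$ is clearly a face. A *polyhedron* is the solution set of finitely many linear inequalities.

We use the following two results, see [8, Corollaries 7.1a, 7.1b and 7.1e].

**Farkas' lemma.** *A system $Bx\ge d$ is solvable if and only if $d^Ts\le0$ for every $s\ge 0$ with $B^Ts=0$.*

**Minkowski–Weyl theorem.** *Every polyhedral cone is generated by finitely many vectors. The sum of the convex hull of a finite set and a finitely generated cone is a polyhedron.*

## 3 Main result

Let $A\in\mathbb R^{m\times n}$, $M\in\mathbb R^{q\times n}$ and $b\in\mathbb R^m$ be arbitrary. The primal problem of [5] asks for the weakly $C$-minimal values of $Mx$ on
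$$\mathcal X:=\{x\in\mathbb R^n\mid Ax\ge b\}.$$
The dual problem asks for the $K$-maximal values of $D(u,c):=(c_1,\dots,c_{q-1},b^Tu)^T$ on
$$\mathcal U:=\{(u,c)\in\mathbb R^m\times\mathbb R^q\mid (u,c)\ge0,\ A^Tu=M^Tc,\ k^Tc=1\}.$$
The upper and the lower image are
$$\mathcal P:=M[\mathcal X]+C\qquad\text{and}\qquad\mathcal D:=D[\mathcal U]-K.$$
They are coupled by the function
$$\varphi(y,v):=w(v)^Ty-v_q,\qquad\text{where}\quad w(v):=\Big(v_1,\dots,v_{q-1},1-\sum_{i<q}v_i\Big)^T,$$
which is affine in each argument. Observe that $k^Tw(v)=1$ for all $v$, and that
$$w(D(u,c))=c,\qquad \varphi(y,D(u,c))=c^Ty-b^Tu\qquad\text{for }(u,c)\in\mathcal U.\tag{1}$$
With the hyperplanes $\mathcal H(v):=\{y\mid\varphi(y,v)=0\}$ and $\mathcal H^*(y):=\{v\mid\varphi(y,v)=0\}$, define
$$\Psi(\mathcal F^*):=\mathcal P\cap\bigcap_{v\in\mathcal F^*}\mathcal H(v),\qquad \Psi^*(\mathcal F):=\mathcal D\cap\bigcap_{y\in\mathcal F}\mathcal H^*(y).$$

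**Theorem 1** (Heyde and Löhne [5]). *The map $\Psi$ takes the $K$-maximal proper faces of $\mathcal D$ bijectively onto the weakly $C$-minimal proper faces of $\mathcal P$, with inverse $\Psi^*$. Both maps reverse inclusions. Each $K$-maximal proper face $\mathcal F^*$ of $\mathcal D$ satisfies*
$$\dim\mathcal F^*+\dim\Psi(\mathcal F^*)=q-1.$$

Section 5 contains the proof.

**Remark.** The proof also lists the corresponding faces. If $\mathcal X\ne\emptyset$, Lemma 2 provides a finite set $V\subseteq D[\mathcal U]$ with
$$\mathcal P=\{y\mid \varphi(y,v)\ge0\text{ for all }v\in V\}\qquad\text{and}\qquad\mathcal D=\operatorname{co}V-K.\tag{2}$$
For $y\in\mathcal P$, let $V(y):=V\cap\mathcal H^*(y)$. Whenever $V(y)\neq\emptyset$, the smallest face of $\mathcal P$ containing $y$ corresponds to the face $\operatorname{co}V(y)$ of $\mathcal D$. Every pair in Theorem 1 arises in this way.

## 4 Example

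The set $V$ may contain redundant points. Let $q=n=2$, let $M$ be the identity, and take the constraints
$$x_1\ge0,\qquad 3x_1+x_2\ge2,\qquad x_1+x_2\ge2,\qquad x_1+3x_2\ge4.$$
Dividing each inequality by the sum of its coefficients, we see that (2) holds for the four points
$$v^1=(1,0),\qquad v^2=(\tfrac34,\tfrac12),\qquad v^3=(\tfrac12,1),\qquad v^4=(\tfrac14,1).$$
There are five pairs of corresponding faces.

| $y$ | $V(y)$ | face of $\mathcal P$ | face of $\mathcal D$ |
|---|---|---|---|
| $(0,3)$ | $v^1$ | $(0,2)+\mathbb R_+(0,1)$ | $\{v^1\}$ |
| $(0,2)$ | $v^1,v^2,v^3$ | $\{(0,2)\}$ | $\operatorname{co}\{v^1,v^3\}$ |
| $(\frac12,\frac32)$ | $v^3$ | $\operatorname{co}\{(0,2),(1,1)\}$ | $\{v^3\}$ |
| $(1,1)$ | $v^3,v^4$ | $\{(1,1)\}$ | $\operatorname{co}\{v^3,v^4\}$ |
| $(4,0)$ | $v^4$ | $(1,1)+\mathbb R_+(3,-1)$ | $\{v^4\}$ |

In the second row three inequalities are active. They have rank two, so the three points span only a segment.

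## 5 Proof of the main result

The first lemma is the usual description of the faces of a polyhedron. We include its proof for completeness.

**Lemma 1.** *Let $\mathcal Q=\{z\mid f_i(z)\ge0\text{ for all }i\in I\}$, where $I$ is finite and the $f_i$ are affine. For $y\in\mathcal Q$ put*
$$I(y):=\{i\in I\mid f_i(y)=0\},\qquad L(y):=\{z\mid f_i(z)=0\text{ for all }i\in I(y)\}.$$
*The nonempty faces of $\mathcal Q$ are exactly the sets $L(y)\cap\mathcal Q$ with $y\in\mathcal Q$. Such a face has affine hull $L(y)$, and it is the zero set in $\mathcal Q$ of an affine function that is nonnegative on $\mathcal Q$.*

*Proof.* The set $L(y)\cap \mathcal Q$ is the zero set in $\mathcal Q$ of $\sum_{i\in I(y)}f_i$, so it is a face. The inequalities outside $I(y)$ are strict at $y$. Hence, for each $z\in L(y)$,
$$y\pm\varepsilon(z-y)\in L(y)\cap\mathcal Q\qquad\text{for small }\varepsilon>0,\tag{3}$$
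which shows that the affine hull is $L(y)$.

Given a nonempty face $\mathcal F$, choose $y\in\mathcal F$ with $I(y)$ of least cardinality. For $z\in\mathcal F$, the midpoint of $y$ and $z$ lies in $\mathcal F$ and has the index set $I(y)\cap I(z)$. So $I(y)\subseteq I(z)$, that is, $z\in L(y)$. Conversely, if $z\in L(y)\cap\mathcal Q$, then by (3) the point $y$ is a proper convex combination of $z$ and $y-\varepsilon(z-y)\in\mathcal Q$, so $z\in\mathcal F$. $\square$

**Lemma 2.** *Either $\mathcal P$ is empty and $\mathcal D$ has no $K$-maximal point, or (2) holds for a finite, possibly empty, set $V\subseteq D[\mathcal U]$.*

*Proof.* Let $(u^j,c^j)$, $j\in J$, be finitely many generators of the cone $\{(u,c)\ge0\mid A^Tu=M^Tc\}$. After scaling, $J$ splits into a set $J_1$ on which $k^Tc^j=1$ and a set $J_0$ on which $c^j=0$. Farkas' lemma for the system $Ax\ge b$, $-Mx\ge-y$ gives
$$y\in\mathcal P\iff (c^j)^Ty\ge b^Tu^j\quad\text{for all }j\in J.\tag{4}$$

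Suppose that $b^Tu^j>0$ for some $j\in J_0$. Then $\mathcal P=\emptyset$ by (4). Adding $(u^j,0)$ maps $\mathcal U$ into itself, so adding $(b^Tu^j)e^q$ maps $\mathcal D$ into itself, and no point of $\mathcal D$ is $K$-maximal.

Otherwise put $V:=\{D(u^j,c^j)\mid j\in J_1\}$. The inequalities in (4) with $j\in J_0$ hold trivially, and by (1) the others are those in (2). Every point of $\mathcal U$ has the form $\sum_{j\in J}\lambda_j(u^j,c^j)$ with $\lambda\ge0$ and $\sum_{j\in J_1}\lambda_j=1$. Since $D(u^j,0)\in-K$ for $j\in J_0$, we get $D[\mathcal U]\subseteq\operatorname{co}V-K$. Also $\operatorname{co}V\subseteq D[\mathcal U]$ by convexity. Thus $\mathcal D=\operatorname{co}V-K$. $\square$

**Proof of Theorem 1.** In the first case of Lemma 2, both families of faces are empty. So let $V$ satisfy (2). For $y\in\mathcal P$ set
$$V(y):=V\cap\mathcal H^*(y),\qquad L(y):=\bigcap_{v\in V(y)}\mathcal H(v),\qquad \mathcal F_y:=L(y)\cap\mathcal P,\qquad\mathcal F^*_y:=\mathcal H^*(y)\cap\mathcal D,$$
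and let $Y:=\{y\in\mathcal P\mid V(y)\ne\emptyset\}$. By (2), a point of $\mathcal D$ has the form $\sum_{v\in V}\lambda_vv-te^q$ with convex weights $\lambda_v$ and $t\ge0$. At this point $\varphi(y,\cdot)$ takes the value $\sum_{v\in V}\lambda_v\varphi(y,v)+t$, a sum of nonnegative terms. Therefore, for every $y\in\mathcal P$,
$$\varphi(y,\cdot)\ge0\ \text{ on }\mathcal D\qquad\text{and}\qquad\mathcal F^*_y=\operatorname{co}V(y).\tag{5}$$

(a) *The weakly $C$-minimal proper faces of $\mathcal P$ are the sets $\mathcal F_y$ with $y\in Y$.* By Lemma 1, the nonempty faces of $\mathcal P$ are the sets $\mathcal F_y$ with $y\in\mathcal P$. If $y\notin Y$, then $\mathcal F_y=\mathcal P$. If $y\in Y$, take $v\in V(y)$. The function $\varphi(\cdot,v)$ is nonnegative on $\mathcal P$ and zero on $\mathcal F_y$. It increases strictly in every direction from $\operatorname{int}C$, because $w(v)\ge0$ by (1) and $w(v)\neq0$. Hence $\mathcal F_y$ is weakly $C$-minimal and $y+k\in\mathcal P\setminus\mathcal F_y$.

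(b) *The $K$-maximal proper faces of $\mathcal D$ are the sets $\mathcal F_y^*$ with $y\in Y$.* For $y\in Y$, the set $\mathcal F^*_y$ is a nonempty face by (5). Each of its points $v$ satisfies $\varphi(y,v+te^q)=-t$. Hence $v$ is $K$-maximal and $v-e^q\in\mathcal D\setminus\mathcal F_y^*$.

Conversely, let $\mathcal F^*$ be a $K$-maximal proper face. By (2), $\mathcal D$ is a polyhedron, so by Lemma 1, $\mathcal F^*$ is the zero set in $\mathcal D$ of an affine function $f$ that is nonnegative on $\mathcal D$. For $v\in\mathcal F^*$, the point $v-e^q\in\mathcal D$ is not $K$-maximal, so $f(v-e^q)>0=f(v)$. After positive scaling, the last variable therefore has coefficient $-1$ in $f$. Then
$$f=\varphi(y,\cdot)\qquad\text{for}\quad y:=\big(f(e^1),\dots,f(e^{q-1}),f(0)\big)^T.$$
As $f\ge0$ on $V$, we have $y\in\mathcal P$ by (2). Thus $\mathcal F^*=\mathcal F^*_y$, and $y\in Y$ by (5).

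(c) *For $y\in Y$ we have $\Psi(\mathcal F^*_y)=\mathcal F_y$ and $\Psi^*(\mathcal F_y)=\mathcal F^*_y$.* The first equality follows from (5), since an affine function vanishes on $\operatorname{co}V(y)$ exactly when it vanishes on $V(y)$. In particular $\varphi=0$ on $\mathcal F_y\times\mathcal F^*_y$, so $\mathcal F^*_y\subseteq\Psi^*(\mathcal F_y)$. The opposite inclusion holds because $y\in\mathcal F_y$.

By (a), (b) and (c), $\Psi$ and $\Psi^*$ are mutually inverse bijections between the two families of faces. They reverse inclusions by their definition.

(d) *For $y\in Y$ we have $\dim\mathcal F^*_y+\dim\mathcal F_y=q-1$.* Let $r$ be the rank of the vectors $w(v)$, $v\in V(y)$. They are the normals of the hyperplanes defining $L(y)$, so Lemma 1 gives $\dim\mathcal F_y=\dim L(y)=q-r$. The affine map $w$ is injective on $\mathcal H^*(y)$, because there $w(v)$ determines $v_1,\dots,v_{q-1}$ and $v_q=w(v)^Ty$. By (5), $\mathcal F^*_y$ thus has the same dimension as $\operatorname{aff}w[V(y)]$. This affine space lies in the hyperplane $\{c\mid k^Tc=1\}$ and so misses the origin. Its dimension is therefore one less than that of its linear span, namely $r-1$. $\square$
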